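# Doubling the Remainder Order in Differential-Cascaded Control of Robot Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely a robot manipulator can be made to respond linearly to an unmeasured torque when the dimension of its controller is fixed. We consider regulation in the sense of certainty equivalence and torques that vary at a small rate $\varepsilon$. For $n$ joints and $\ell\ge2$, Wang's differential-cascaded controller uses $n\ell$ reference states and, for revolute arms with variable inertia, leaves a remainder of size at least a constant times $\varepsilon^{\ell}$. With the same number of reference states, we obtain the remainder $O(\varepsilon^{2\ell+1})$ for the same linear dynamics, and $O(\varepsilon^{2\ell+2})$ after an arbitrarily small change of these dynamics. The adaptive version ensures global convergence of the tracking errors when no external torque acts. It needs neither acceleration measurement, inversion of the estimated inertia, nor known inertia bounds. Both exponents are optimal among Lipschitz, possibly time-varying, position–velocity feedback controllers with $n\ell$ bounded states. The first is optimal for every manipulator. The second is optimal over all stable rational linear dynamics with invertible static gain, provided that the inertia matrix is analytic and two of its values have a nonsingular difference. We verify this condition for standard planar arms with any number $n\ge2$ of links.

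*Key words:* Differential-cascaded systems, remainder order, controller dimension, lower bounds, adaptive control.

## 1 Introduction

In teleoperation, teaching and other interactive tasks, a robot is expected to respond to an applied torque as a prescribed linear system would [6]. If this torque is measured, exact realization can be treated as an output regulation problem (see [1] for linear joint models). If only position and velocity are measured, the instantaneous response is determined by the configuration-dependent inertia matrix, and one has to settle for an approximation. The classical adaptive controllers [12,14,15] ensure tracking but do not address the quality of this approximation.

Wang [17] addresses it using the forwardstepping design of [19]. With reference dynamics of order $\ell\ge2$ and with the parameter estimate at its true value, the tracking error $\Delta q$ in [17] satisfies
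$$
A(D)\Delta q=\lambda_{\mathcal S}^\ast\tau^\ast+D^\ell s,\qquad (D+\lambda_c)[M(q)s]=\tau^\ast. \tag{1}
$$
Here $D=d/dt$, $A$ is a monic Hurwitz polynomial of degree $\ell+1$, $\tau^\ast$ is the applied torque, $M(q)$ is the inertia matrix, and $\lambda_c>0$ and $\lambda_{\mathcal S}^\ast\neq0$ are design constants. The term $D^\ell s$ is interpreted as a Taylor remainder, and each increment of its order costs $n$ integrators. The subsequent work [18] obtains convergence results under the hypothesis that remainders of this kind vanish as $\ell\to\infty$. This leaves open whether the growth of the controller is necessary, and how high an order a given number of integrators can provide.

In this paper, we answer these questions for regulation in the sense of certainty equivalence. Each integrator can be used twice: the reference dynamics that differentiate $s$ in (1) can also make $s$ itself small of order $\ell+1$. This raises the order of the remainder to $2\ell+1$, and adding a nearly cancelling pole–zero pair to the linear dynamics raises it to $2\ell+2$. We then prove lower bounds on the remainder for all Lipschitz position–velocity feedback controllers with bounded states. For $n\ell$ states and $\ell\ge2$, the results are as follows.

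| Linear dynamics | Order attained here | This order is optimal for |
|---|---|---|
| $\lambda_{\mathcal S}^\ast/A$, as in (1) | $2\ell+1$ | every manipulator |
| Freely chosen (stable, rational, invertible static gain) | $2\ell+2$ | every analytic $M$ with $\det[M(q^1)-M(q^2)]\not\equiv0$ |

By comparison, for a revolute arm with variable inertia, the order of (1) is at most $\ell$ with respect to any such linear dynamics (Proposition 1).

Several ingredients have known counterparts. Matching two moments per state is the principle of Padé approximation and two-sided moment matching [5,8], and moment matching has been used for closed-loop design in [9,13]. Here the match has to hold for all values of the inertia at once, while the inertia varies, and together with global stability. The lower bounds are in the spirit of the internal model principle [4]. Using the Borsuk–Ulam theorem in place of a linear dimension count is an idea from nonlinear approximation theory [3]. The torque law extends that of [17], and the adaptation is of the composite type [15].

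## 2 Equations of Motion of Robot Manipulators

We consider a manipulator described by [16]
$$
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+\tau^\ast \tag{2}
$$
with joint position $q\in R^n$, control torque $\tau$, and unmeasured reference torque $\tau^\ast$. The inertia matrix $M$, the Coriolis and centrifugal matrix $C$, and the gravitational torque $g$ are smooth and have the following standard properties.

*Property 1:* $M(q)=M^T(q)\ge \underline m I_n$ for all $q$ and some $\underline m>0$, which need not be known.

*Property 2:* $M$, $C$ and $g$ depend linearly on a constant vector $\vartheta$ through known smooth functions, and $C$ is linear in $\dot q$ for every $\vartheta$.

## 3 Adaptive Control

Let $q_d$ be the desired position and $\Delta q=q-q_d$. We seek convergence of the tracking errors when $\tau^\ast=0$, together with a nearly linear mapping from $\tau^\ast$ to $\Delta q$.

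To quantify the second objective, fix an arbitrary amplitude $\rho>0$ and an integer $N\ge1$. For $0<\varepsilon\le1$, let $\mathcal T_\varepsilon$ be the set of smooth torques that vanish for $t\le0$ and satisfy
$$
\|D^j\tau^\ast\|_\infty\le\rho\,\varepsilon^j,\qquad j=0,\dots,N .
$$
Let $q_d$ be constant and let the robot start at rest at $q_d$. For a stable proper rational transfer matrix $G$, called the *target*, define
$$
E(\varepsilon)=\sup_{\tau^\ast\in\mathcal T_\varepsilon}\|\Delta q-G\tau^\ast\|_\infty, \tag{3}
$$
where $G\tau^\ast$ is the zero-state response. This is a nonlinearity measure of the kind used in [2]. The remainder has *order at least* $k$ if $E(\varepsilon)=O(\varepsilon^k)$. It has *order at most* $k$ if $\liminf_{\varepsilon\to0}\varepsilon^{-k}E(\varepsilon)>0$. The controller, including its gains, is held fixed as $\varepsilon\to0$.

### 3.1 Two-Sided Reference Dynamics

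A *scalar target of degree $K$* is a transfer function $G(p)=b(p)/A(p)$ applied to each joint, where $A$ is monic and Hurwitz of degree $K$, $b$ is coprime to $A$, $\deg b\le K-2$, and $b(0)\ne0$. Let
$$
\mu=\lim_{p\to\infty}p^2G(p).
$$
The target in (1) has $K=\ell+1$ and $\mu=0$.

Let $c$ and $e$ be the first and last unit vectors of $R^{\ell+2}$. We call $(F_0,f)$ an *$\ell$-generator* for $G$ if $F_0$ is a Hurwitz matrix of size $\ell+2$, with characteristic polynomial $P$, such that
$$
\begin{bmatrix}c^T\\ e^T\end{bmatrix}(pI-F_0)^{-1}\begin{bmatrix}e&f\end{bmatrix}
=\begin{bmatrix}G(p)&p^{K-1}/A(p)\\ p^{\ell+1}/P(p)&-H(p)\end{bmatrix} \tag{4}
$$
and the function $H$ so defined satisfies
$$
\inf_{\omega\in R}\,(1+\omega^2)\left[\operatorname{Re}H(i\omega)-|\mu|\,|H(i\omega)|^2\right]>0. \tag{5}
$$
Generators are constructed in Sec. 5 and do not depend on the manipulator. The inertia will act as a feedback from the second output of (4) to its second input. Its effect on $\Delta q$ therefore passes through the zeros at the origin of both off-diagonal entries.

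Let $F=F_0-\mu fe^T$. By (5) and the maximum principle, $|\mu H|<1$ in the closed right half-plane. Since $\det(pI-F)=P(1-\mu H)$, the matrix $F$ is Hurwitz. Furthermore,
$$
-e^T(pI-F)^{-1}f=\frac{H}{1-\mu H},\qquad 
\operatorname{Re}\frac{H}{1-\mu H}=\frac{\operatorname{Re}H-\mu|H|^2}{|1-\mu H|^2}.
$$

We use the Meyer–Kalman–Yakubovich lemma [7, Lemma 3.5.4], which does not require minimality: if $F$ is Hurwitz and $\inf_\omega(1+\omega^2)\operatorname{Re}[v^T(i\omega I-F)^{-1}f]>0$, then some $Q=Q^T>0$ satisfies $F^TQ+QF<0$ and $Qf=v$. Thus there are $Q=Q^T>0$ and $\beta>0$ with
$$
F^TQ+QF\le-2\beta I,\qquad Qf=-e. \tag{6}
$$

Expanding the first row of (4) at infinity gives $c^Tf=1$ and $c^TF_0e=\mu$, and hence $c^TFe=0$. With blocks of sizes $1,\ell,1$, we can therefore write
$$
F=\begin{bmatrix}F_{11}&F_{12}&0\\F_{21}&F_{22}&F_{23}\\F_{31}&F_{32}&F_{33}\end{bmatrix},\qquad 
f=\begin{bmatrix}1\\f_2\\f_3\end{bmatrix}.
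$$
These constant matrices act on stacked $n$-vectors through their Kronecker products with $I_n$. We define the reference dynamics, with state $\xi\in R^{n\ell}$, as
$$
\begin{cases}
z=\dot q_d+F_{11}\Delta q+F_{12}\xi,\qquad s=\dot q-z\\
\dot\xi=F_{21}\Delta q+F_{22}\xi+F_{23}\hat M(q)s+f_2s
\end{cases} \tag{7}
$$
where $\hat M$ is $M$ evaluated at the estimate $\hat\vartheta$. The signal $\dot z=\ddot q_d+F_{11}\Delta\dot q+F_{12}\dot\xi$ is available without acceleration measurement.

### 3.2 Control Torque and Adaptation Law

Using Property 2, define the regressor matrices $Y$ and $Y_s$ by
$$
Y\vartheta=M(q)\dot z+C(q,\dot q)\dot q+g(q)-\dot M(q)s-\lambda_cM(q)s,\qquad Y_s\vartheta=M(q)s,
$$
where $\lambda_c>0$. We take the control torque
$$
\begin{cases}
\tau=Y\hat\vartheta+W\dot{\hat\vartheta}+\tau_0,\qquad \dot W=-\lambda_cW+Y\\
\tau_0=F_{31}\Delta q+F_{32}\xi+(F_{33}+\lambda_c)\hat M(q)s+f_3s .
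\end{cases} \tag{8}
$$
This is the torque law of [17] with the additional term $\tau_0$, which feeds the reference state back to the momentum $M(q)s$. The estimate is updated by
$$
\begin{cases}
\dot{\hat\vartheta}=-\Gamma\left[W^Ts+\gamma(W+Y_s)^T\eta\right]\\
\eta=\hat M(q)s-\psi,\qquad \dot\psi=-\lambda_c\psi+\tau_0
\end{cases} \tag{9}
$$
where $\Gamma=\Gamma^T>0$ and
$$
\gamma>\frac{|Q\bar f|^2}{4\beta},\qquad \bar f=(F+\lambda_cI)e. \tag{10}
$$

Let $\Delta\vartheta=\hat\vartheta-\vartheta$. From (2) and (8),
$$
(D+\lambda_c)[M(q)s]=\tau+\tau^\ast-Y\vartheta=(D+\lambda_c)[W\Delta\vartheta]+\tau_0+\tau^\ast. \tag{11}
$$
With $x=[\Delta q^T,\xi^T,\psi^T]^T$ and $\chi=M(q)s-W\Delta\vartheta-\psi$, the closed loop satisfies
$$
\begin{cases}
\dot x=Fx+fs+\bar f\eta\\
\dot\chi=-\lambda_c\chi+\tau^\ast\\
\eta=(W+Y_s)\Delta\vartheta+\chi .
\end{cases} \tag{12}
$$

***Theorem 1:*** *Let $(F_0,f)$ be an $\ell$-generator, let $q_d,\dot q_d,\ddot q_d$ be continuous and bounded, and let $\tau^\ast=0$. For all initial conditions, the adaptive controller (7)–(10) keeps all closed-loop signals bounded, and $\Delta q\to0$ and $\Delta\dot q\to0$ as $t\to\infty$.*

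*Proof:* Consider $V=\frac12x^TQx+\frac12\Delta\vartheta^T\Gamma^{-1}\Delta\vartheta$. By (6), (9) and (12),
$$
\dot V\le-\beta|x|^2-\psi^Ts+|Q\bar f||x||\eta|-s^TW\Delta\vartheta-\gamma\eta^T(\eta-\chi).
$$
Since $\psi+W\Delta\vartheta=M(q)s-\chi$, it follows from (10) and Property 1 that
$$
\begin{aligned}
\dot V&\le-\beta|x|^2+|Q\bar f||x||\eta|-\gamma|\eta|^2-s^TM(q)s+(s+\gamma\eta)^T\chi\\
&\le-L_1\left(|x|^2+|\eta|^2+|s|^2\right)+L_2|\chi|^2
\end{aligned}
$$
for some $L_1,L_2>0$. The signal $\chi$ decays exponentially. Hence, on the maximal interval of existence, $x,\hat\vartheta\in\mathcal L_\infty$ and $x,s\in\mathcal L_2$.

It follows that $q$, $z$ and $\hat M(q)$ are bounded, and (7) gives $|\dot q|+|\dot z|\le L_3(1+|s|)$. By Property 2, $|Y|\le L_4(1+|s|^2)$. Thus the input of the stable filter defining $W$ is dominated by a constant plus an integrable function, and $W$ is bounded. The identity $M(q)s=\psi+W\Delta\vartheta+\chi$ now shows that $s$ is bounded.

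All states are therefore bounded, the solution exists for all $t\ge0$, and $\tau$, $\dot x$ and $\dot s$ are bounded. Barbalat's lemma gives $x\to0$ and $s\to0$. Finally, $\Delta\dot q=F_{11}\Delta q+F_{12}\xi+s\to0$. ∎

### 3.3 Order of the Remainder

As in [17], we assess the transmission of $\tau^\ast$ in the sense of certainty equivalence, by which we mean that $\hat\vartheta$ is frozen at $\vartheta$. The filters $W$ and $\psi$ then have no effect on the torque, and the controller has the $n\ell$ states $\xi$. By (7) and (11), the vector $X=[\Delta q^T,\xi^T,(M(q)s)^T]^T$ satisfies
$$
\dot X=Fx_\ast+fs+e\tau^\ast\big|_{x_\ast=X}=F_0X+fw+e\tau^\ast, \tag{13}
$$
where
$$
w=\delta(q)e^TX,\qquad \delta(q)=M^{-1}(q)-\mu I_n .
$$
For $X(0)=0$, the first row of (4) gives
$$
A(D)\Delta q=b(D)\tau^\ast+D^{K-1}w. \tag{14}
$$
For the target of [17] we have $w=s$, and (14) is exactly the first equation of (1).

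***Theorem 2:*** *Let $(F_0,f)$ be an $\ell$-generator for a scalar target $G$ of degree $K$, and let $N\ge\ell+K$. With $q_d$ constant, $\hat\vartheta\equiv\vartheta$ and $\xi(0)=0$, the controller (7), (8) keeps $(q,\dot q,\xi)$ bounded uniformly over $\mathcal T_1$, and*
$$
E(\varepsilon)=O(\varepsilon^{\ell+K})
$$
*for every amplitude $\rho$.*

*Proof:* Consider the system
$$
\dot v=\left[F+fM^{-1}(q(t))e^T\right]v+d(t),\qquad v(0)=0, \tag{15}
$$
along any continuous path $q(t)$. By (6),
$$
\tfrac12D(v^TQv)\le-\beta|v|^2-(e^Tv)^TM^{-1}(q)(e^Tv)+|Q||v||d|.
$$
Hence $\|v\|_\infty\le L_0\|d\|_\infty$, where $L_0$ depends only on $Q$ and $\beta$. Equation (13) has the form (15), so $\|X\|_\infty\le L_0\rho$. This proves boundedness and confines $q$ to a fixed compact set.

All signals in (13) are smooth and vanish for $t\le0$. Write $X=X_L+\tilde X$, where
$$
\dot X_L=F_0X_L+e\tau^\ast,\qquad D\tilde X=F_0\tilde X+fw,
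$$
both from zero initial states. The first column of (4) gives $c^TX_L=G\tau^\ast$ and
$$
D^ke^TX_L=P^{-1}D^{\ell+1+k}\tau^\ast=O(\varepsilon^{\ell+1+k}),\qquad 0\le k\le K-1. \tag{16}
$$
Here and below, the estimates are uniform in $t$ and in $\tau^\ast\in\mathcal T_\varepsilon$. We claim that
$$
D^k\tilde X=O(\varepsilon^{\ell+1+k}),\quad D^kw=O(\varepsilon^{\ell+1+k}),\qquad 0\le k\le K-1. \tag{17}
$$

Suppose that (17) holds for all indices below $k$, which is vacuous for $k=0$. For $1\le j\le k$,
$$
D^jq=GD^j\tau^\ast+c^T\left(F_0D^{j-1}\tilde X+fD^{j-1}w\right)=O(\varepsilon^j).
$$
The chain rule gives $D^j\delta(q)=O(\varepsilon^j)$ for $0\le j\le k$. Applying Leibniz's rule to $w=\delta(q)(e^TX_L+e^T\tilde X)$ and using (16) and the induction hypothesis, we obtain
$$
D^kw=\delta(q)e^TD^k\tilde X+O(\varepsilon^{\ell+1+k}).
$$
Since $F_0+f\delta e^T=F+fM^{-1}e^T$, the vector $D^k\tilde X$ satisfies (15) with $d=O(\varepsilon^{\ell+1+k})$. This proves (17) for the index $k$.

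By (14) and (17), $\Delta q-G\tau^\ast=A^{-1}D^{K-1}w=O(\varepsilon^{\ell+K})$. ∎

The next result shows that the improvement cannot be obtained by comparing the original closed loop (1) with a better target.

***Proposition 1:*** *Let $M$ be analytic, $2\pi$-periodic in each joint variable, and nonconstant. With respect to any target $G$, the remainder of (1) with zero initial conditions has order at most $\ell$.*

*Proof:* Suppose that $E(\varepsilon)=o(\varepsilon^\ell)$ along a sequence $\varepsilon\to0$. Fix $\phi\in\mathcal T_1$. For $0<\alpha\le1$, let $\Delta q_\alpha$ be the response to $\alpha\phi(\varepsilon t)$, regarded as a function of $\theta=\varepsilon t$. Uniformly in $\theta$,
$$
\Delta q_\alpha\to\alpha G(0)\phi,\qquad M(q)s\to\alpha\phi/\lambda_c,\qquad \Delta q_\alpha-\alpha\Delta q_1=o(\varepsilon^\ell).
$$
Passing to the limit in (1) in the sense of distributions gives $A(0)G(0)=\lambda_{\mathcal S}^\ast I_n$.

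Now subtract $\alpha$ times the equation for $\Delta q_1$ from the equation for $\Delta q_\alpha$, divide by $\varepsilon^\ell$, and pass to the limit. This gives
$$
\frac{d^\ell}{d\theta^\ell}\left\{\left[M^{-1}(q_d+\alpha G(0)\phi)-M^{-1}(q_d+G(0)\phi)\right]\phi\right\}=0.
$$
The expression in braces vanishes for $\theta\le0$, and hence everywhere. Letting $\alpha\to0$, we find that $[M^{-1}(q_d+y)-M^{-1}(q_d)]y=0$ for all small $y$, and by analyticity for all $y$. Adding $2\pi$ to one component of $y$ and subtracting shows that the corresponding column of the bracket vanishes. Thus $M$ is constant, a contradiction. ∎

## 4 Lower Bounds for Controllers of a Given Dimension

Consider an arbitrary controller with $\nu$ states,
$$
\dot\xi=\Phi(t,q,\dot q,\xi),\qquad \tau=\Psi(t,q,\dot q,\xi),\qquad \xi\in R^\nu, \tag{18}
$$
with a fixed initial state. It may be designed with full knowledge of $\vartheta$. We call it *admissible* if the following hold.

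- $\Phi$ and $\Psi$ are continuous. On each bounded set of $(q,\dot q,\xi)$, they are bounded and Lipschitz in $(q,\dot q,\xi)$, uniformly in $t$.
- For some $\varepsilon_0>0$, the closed-loop state $(q,\dot q,\xi)$ remains in one bounded set for all $t\ge0$ and all $\tau^\ast\in\mathcal T_{\varepsilon_0}$.

The controller of Theorem 2 is admissible, with $\nu=n\ell$.

In this section, $G$ is any $n\times n$ target with $\det G(0)\neq0$. This condition says that the robot yields to a static torque in every direction. The configurations of the target under admissible static torques include the open set
$$
\Omega=\{q_d+G(0)v:\ |v|<\rho\}.
$$

***Theorem 3:*** *For every admissible controller with $\nu$ states, every target with $\det G(0)\ne0$, and all $\rho$ and $N$, the following hold.*

*(i) If $M(q^1)-M(q^2)$ has rank $r\ge1$ for some $q^1,q^2\in\Omega$, then the remainder has order at most $2+\lfloor2\nu/r\rfloor$.*

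*(ii) Suppose that $G$ has McMillan degree $d$, that $G_\infty=\lim_{p\to\infty}p^2G(p)$ exists, and that $I_n-G_\infty M(q^1)$ is nonsingular for some $q^1\in\Omega$. Then the remainder has order at most $\lfloor(\nu+d)/n\rfloor$.*

The idea is to find two slow torques that leave the controller in the same state at some instant. Just after that instant, the difference between the two motions is governed by the physical inertia.

Let $\mathcal P_k$ be the space of $R^n$-valued polynomials of degree at most $k$. For $u\in\mathcal P_k$, let
$$
G[u]=\sum_{j=0}^k\frac{G^{(j)}(0)}{j!}D^ju
$$
be the steady-state response of $G$. Since $G(0)$ is invertible, $u\mapsto G[u]$ is a bijection of $\mathcal P_k$.

***Lemma 1:*** *Let $k\ge1$, and suppose that an admissible controller with $\nu$ states gives $\liminf_{\varepsilon\to0}\varepsilon^{-k}E(\varepsilon)=0$. Let $q^1,\dots,q^J\in\Omega$. Let $\mathcal U\subset\mathcal P_k$ be a subspace with $\dim\mathcal U>J\nu$ such that $y=G[u]$ satisfies $y(0)=\dot y(0)=0$ for every $u\in\mathcal U$. Then there are $u\in\mathcal U$, $j\ge0$ and nonzero vectors $u_0,y_0$ such that, with $y=G[u]$,*
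$$
u(t)=u_0t^j+O(t^{j+1}),\qquad \ddot y(t)=y_0t^j+O(t^{j+1})\qquad(t\to0),
$$
*and $u_0=M(q^i)y_0$ for every $i=1,\dots,J$.*

*Proof:* We work along a sequence $\varepsilon\to0$ on which $E(\varepsilon)=o(\varepsilon^k)$.

*Step 1: test torques.* Write $q^i=q_d+G(0)v_i$ with $|v_i|<\rho$. Choose a smooth function $\varphi$ with compact support in $(0,\infty)$, equal to one near a point $\theta_0$, and with $|\varphi^{(j)}|\le1$ for $0\le j\le N$. Let $T=\theta_0/\varepsilon$, and let $\mathbb S$ be the unit sphere of $\mathcal U$ in a fixed Euclidean norm. For $u\in\mathbb S$, define
$$
\tau^\ast_{i,u}(t)=\varphi(\varepsilon t)\left[v_i+\alpha\varepsilon^ku(t-T)\right].
$$
In the variable $\theta=\varepsilon t$, the function $\varepsilon^ku(t-T)$ is a polynomial in $\theta-\theta_0$ whose coefficients are bounded uniformly in $\varepsilon\le1$ and $u\in\mathbb S$. Hence all these torques belong to $\mathcal T_\varepsilon$ for a sufficiently small $\alpha>0$ that is independent of $\varepsilon$.

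*Step 2: coinciding controller states.* Let $\xi_{i,u}$ be the controller state under $\tau^\ast_{i,u}$. The mapping
$$
\mathbb S\to R^{J\nu},\qquad u\mapsto\left(\xi_{1,u}(T),\dots,\xi_{J,u}(T)\right)
$$
is continuous. The Borsuk–Ulam theorem [11] states that a continuous mapping from the unit sphere of a Euclidean space into a Euclidean space of smaller dimension takes equal values at some pair of antipodal points. Thus some $u_\varepsilon\in\mathbb S$ satisfies
$$
\xi_{i,u_\varepsilon}(T)=\xi_{i,-u_\varepsilon}(T),\qquad i=1,\dots,J.
$$
Passing to a subsequence, we may assume that $u_\varepsilon\to u\in\mathbb S$. Let $y=G[u]$.

*Step 3: the limiting motion.* Fix $i$, and let $(q_\pm,\xi_\pm)$ be the solutions corresponding to $\pm u_\varepsilon$. For $0\le t\le1$, set
$$
y_\varepsilon(t)=\frac{(q_+-q_-)(T+t)}{2\alpha\varepsilon^k},\qquad 
\zeta_\varepsilon(t)=\frac{(\xi_+-\xi_-)(T+t)}{2\alpha\varepsilon^k}.
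$$
The cutoff equals one on an interval about $T$ of length proportional to $1/\varepsilon$, and the impulse response of $G$ decays exponentially. Together with $E(\varepsilon)=o(\varepsilon^k)$, this gives
$$
y_\varepsilon\to y,\qquad q_+(T+\cdot)\to q^i\qquad\text{uniformly on }[0,1].
$$

Subtracting the two closed-loop equations and using admissibility, we obtain
$$
|\dot\zeta_\varepsilon|+\left|\ddot y_\varepsilon-M^{-1}(q_+)u_\varepsilon\right|\le L\left(|y_\varepsilon|+|\dot y_\varepsilon|+|\zeta_\varepsilon|\right),
$$
with $L$ independent of $\varepsilon$. Since $\zeta_\varepsilon(0)=0$, Gronwall's inequality yields
$$
\left|\ddot y_\varepsilon(t)-M^{-1}(q_+(T+t))u_\varepsilon(t)\right|\le L'\max_{[0,t]}\left(|y_\varepsilon|+|\dot y_\varepsilon|\right). \tag{19}
$$

For a $C^2$ function $v$ on $[0,1]$, Taylor's formula gives
$$
\|\dot v\|_\infty\le 2h^{-1}\|v\|_\infty+h\|\ddot v\|_\infty,\qquad 0<h\le\tfrac12 .
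$$
Applied to $y_\varepsilon$ with $hL'\le1/2$, this inequality and (19) bound $\ddot y_\varepsilon$ uniformly. Applied to $y_\varepsilon-y$ with $h$ arbitrarily small, it then shows that $\dot y_\varepsilon\to\dot y$ uniformly. We integrate (19) over $[t,t+h]$, let $\varepsilon\to0$, divide by $h$, and let $h\to0$. The result is
$$
\left|\ddot y(t)-M^{-1}(q^i)u(t)\right|\le L'\max_{[0,t]}\left(|y|+|\dot y|\right),\qquad 0\le t<1. \tag{20}
$$

*Step 4: leading coefficients.* The polynomial $y$ is nonzero and $y(0)=\dot y(0)=0$. Hence $\ddot y=y_0t^j+O(t^{j+1})$ for some $j\ge0$ and $y_0\ne0$. The right side of (20) is then $O(t^{j+1})$, so $u=M(q^i)y_0t^j+O(t^{j+1})$. Neither $u$ nor $y$ depends on $i$, and the lemma follows. ∎

*Proof of Theorem 3:* (i) Let $k=2+\lfloor2\nu/r\rfloor$. Choose an $r$-dimensional subspace $Z\subset R^n$ on which $M(q^1)-M(q^2)$ is injective. Let $\mathcal U$ consist of those $u\in\mathcal P_k$ for which
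$$
G[u]=\sum_{j=2}^kz_jt^j,\qquad z_j\in Z.
$$
Then $\dim\mathcal U=r(k-1)>2\nu$. If the assertion failed, Lemma 1 with $J=2$ would give a nonzero $y_0\in Z$ with $M(q^1)y_0=M(q^2)y_0$. This contradicts the choice of $Z$.

(ii) Let $k=\lfloor(\nu+d)/n\rfloor$. Since $G$ is strictly proper and $G(0)$ is invertible, $d\ge n$ and thus $k\ge1$. Take a minimal realization $\dot v=A_Gv+B_Gu$, $y=C_Gv$. It satisfies $C_GB_G=0$ and $C_GA_GB_G=G_\infty$.

For each $u\in\mathcal P_k$, the state equation has a unique polynomial solution $v$, and $C_Gv=G[u]$. Let $\mathcal U$ be the subspace on which $v(0)=0$. Then $\dim\mathcal U\ge n(k+1)-d>\nu$. For $u\in\mathcal U$, we have $y(0)=\dot y(0)=0$ and
$$
\ddot y=C_GA_G^2v+G_\infty u.
$$
If the assertion failed, Lemma 1 would apply with $J=1$. For the polynomial $u$ that it provides, $v=O(t^{j+1})$. Hence $y_0=G_\infty u_0=G_\infty M(q^1)y_0$ with $y_0\neq0$, contrary to the hypothesis. ∎

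*Remark 1:* Theorem 3 also covers admissible adaptive controllers, with the estimates and filters counted among the $\nu$ states. It does not cover unbounded gains, or non-Lipschitz schemes such as exact sliding-mode differentiators [10]. Within its scope, raising the gains may reduce the constant in the remainder, but it cannot raise the order beyond the stated limits.

## 5 Choice of Reference Dynamics

### 5.1 Construction of Generators

***Lemma 2:*** *Let $G=b/A$ be a scalar target of degree $K$.*

*(a) $G$ has an $\ell$-generator for every $\ell\ge K-1$.*

*(b) Suppose that $K=\ell+1$ and $\mu=0$, and let $a>0$ satisfy $A(-a)b(-a)\ne0$. For all sufficiently small $|\sigma|$ with $\sigma A(-a)b(-a)<0$, the function*
$$
G_\sigma(p)=G(p)\,\frac{p+a+\sigma}{p+a} \tag{21}
$$
*is a scalar target of degree $\ell+2$ that has an $\ell$-generator.*

*Proof:* Let $P$ be a monic Hurwitz multiple of $A$ of degree $\ell+2$. Let $F_0$ be its companion matrix, so that
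$$
(pI-F_0)^{-1}e=[1,p,\dots,p^{\ell+1}]^T/P(p).
$$
For the moment, let $c$ be the coefficient vector of the polynomial $GP$. This gives the first column of (4).

Take $f=\pi(F_0)e$ for a real polynomial $\pi$. Then $(pI-F_0)^{-1}f$ is the strictly proper part of $\pi(p)(pI-F_0)^{-1}e$. Hence (4) holds provided that
$$
\pi b\equiv p^{K-1}\pmod A, \tag{22}
$$
and $H$ is the strictly proper part of $-\pi p^{\ell+1}/P$. The congruence (22) is solvable because $b$ and $A$ are coprime. Since $c\ne0$ and $c^Te=0$, a change of the first $\ell+1$ coordinates turns $c$ into the first unit vector without affecting (4). It remains to ensure (5).

(a) Let $j=\ell+2-K\ge1$ and $P=A(p)(p+a)^j$, with $a\ge1$ large. Given $\kappa>0$, the Chinese remainder theorem provides $\pi$ satisfying both (22) and
$$
\pi p^{\ell+1}\equiv-\kappa A(p)(p+a)^{j-1}\pmod{(p+a)^j}.
$$
Then
$$
H=\frac{\kappa}{p+a}+H_a,
$$
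where $H_a$ is the sum of the principal parts of $-p^{\ell+K}/[b(p)A(p)(p+a)^j]$ at the zeros of $A$. In particular, $H_a$ does not depend on $\kappa$.

The product $AH_a$ is a real polynomial of degree less than $K$ whose coefficients are $O(1/a)$. Therefore, for some $\kappa_0>0$ independent of large $a$,
$$
|H_a(i\omega)|\le\frac{\kappa_0}{a\sqrt{1+\omega^2}}\le\frac{\kappa_0}{\sqrt{a^2+\omega^2}},\qquad
|\operatorname{Re}H_a(i\omega)|\le\frac{\kappa_0}{a(1+\omega^2)}\le\frac{\kappa_0a}{a^2+\omega^2}.
$$
With $\kappa=2\kappa_0$, we obtain
$$
\operatorname{Re}H(i\omega)-|\mu||H(i\omega)|^2\ge\frac{\kappa_0a-9|\mu|\kappa_0^2}{a^2+\omega^2},
$$
which gives (5) for large $a$.

(b) For small $\sigma\ne0$, the numerator $b(p)(p+a+\sigma)$ is nonzero at the origin and coprime to $P=A(p)(p+a)$. We apply the construction above to $G_\sigma$, whose denominator is $P$. Then $H$ is the sum of the principal parts of
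$$
-\frac{p^{2\ell+2}}{b(p)(p+a+\sigma)A(p)(p+a)}
$$
at the zeros of $P$. Thus
$$
H=\frac{\kappa_\sigma}{p+a}+H_\sigma,\qquad \kappa_\sigma=-\frac{a^{2\ell+2}}{\sigma A(-a)b(-a)},
$$
where $AH_\sigma$ is a real polynomial of degree less than $\deg A$ whose coefficients remain bounded as $\sigma\to0$. Hence $(1+\omega^2)\operatorname{Re}H_\sigma(i\omega)$ is uniformly bounded, while $\kappa_\sigma\to+\infty$. Since $\mu=0$ also for $G_\sigma$, (5) follows. ∎

### 5.2 Optimal Orders

***Theorem 4:*** *Let $q_d$ be constant and $\vartheta$ known, and let $N$ be at least the order stated below.*

*(a) Let $G$ be a scalar target of degree $K$ such that $I_n-\mu M(q)$ is nonsingular for some $q\in\Omega$, which is automatic if $\mu=0$. For every $\nu\ge n(K-1)$, the highest order attainable by an admissible controller with $\nu$ states is*
$$
K+\lfloor\nu/n\rfloor .
$$
*In particular, for the target in (1) and $\nu=n\ell$, it is $2\ell+1$ for every manipulator.*

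*(b) Let $M$ be analytic, with*
$$
\det\left[M(q^1)-M(q^2)\right]\ne0\quad\text{for some }q^1,q^2\in R^n. \tag{23}
$$
*For $\ell\ge2$, the highest order attainable by an admissible controller with $n\ell$ states, over all targets with $\det G(0)\ne0$, is*
$$
2\ell+2 .
$$
*It is attained for the targets (21) of Lemma 2(b) with $G=\lambda_{\mathcal S}^\ast/A$, and it cannot be attained with fewer than $n\ell$ states.*

*Proof:* (a) Let $\ell=\lfloor\nu/n\rfloor$. Lemma 2(a) and Theorem 2 give order at least $K+\ell$, with any remaining states left idle. Theorem 3(ii) with $d=nK$ and $G_\infty=\mu I_n$ gives the converse.

(b) Lemma 2(b) and Theorem 2 give order at least $2\ell+2$. The determinant in (23) is analytic and not identically zero. For any target with $\det G(0)\neq 0$, it is therefore nonzero somewhere in the open set $\Omega\times\Omega$. Theorem 3(i) with $r=n$ bounds the order by $2+\lfloor2\nu/n\rfloor$. This equals $2\ell+2$ for $\nu=n\ell$ and is smaller for $\nu<n\ell$. ∎

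*Remark 2:* For a scalar mass–spring–damper target satisfying the hypothesis of (a), the best order with $n\ell$ states is only $\ell+2$. Thus the doubling requires linear dynamics of increased order, as advocated in [17]. Each additional degree of the target adds one to the best order up to degree $\ell+1$, and (21) adds one more. Under (23), no further increase of the degree helps.

*Remark 3:* The orders are asymptotic in $\varepsilon$, and the constants have not been optimized. The last increment has a price in gain, since $\kappa_\sigma$ grows like $1/|\sigma|$ as $G_\sigma$ approaches $G$. When adaptation is active, (9) uses the $n$ states $\psi$ in addition to the states $W$ and $\hat\vartheta$ already present in [17].

## 6 Application to Planar Manipulators

### 6.1 The Rank Condition

A *standard planar arm* is a planar revolute chain whose $j$-th link has mass $m_j>0$, length $l_j>0$, and center of mass on the link at a distance $l_{cj}\in(0,l_j]$ from joint $j$. Its inertia matrix is analytic and periodic.

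***Proposition 2:*** *Every standard planar arm with $n\ge2$ links satisfies (23).*

*Proof:* Passing to the absolute angles $\phi_j=q_1+\dots+q_j$ changes $M$ by a constant congruence. In these coordinates, the diagonal of the inertia matrix is constant, and its $(i,j)$ entry for $i<j$ is $l_il_j\varrho_j\cos(\phi_i-\phi_j)$, where
$$
\varrho_j=m_jl_{cj}/l_j+\sum_{k>j}m_k,\qquad \varrho_1>\dots>\varrho_n>\varrho_{n+1}:=0 .
$$
We compare the configuration $\phi_j=j\theta$ with $\phi=0$. After removing the factors $l_il_j$, twice the difference of the two inertia matrices is
$$
\Xi(\omega)=S(\omega)+S(1/\omega)-2S(1),\qquad S(\omega)_{ij}=\varrho_{\max(i,j)}\,\omega^{|i-j|},
$$
evaluated at $\omega=\exp(\sqrt{-1}\,\theta)$. Since $\det\Xi$ is a Laurent polynomial, it suffices to show that it is nonzero for large real $\omega$.

Let $e_1,\dots,e_n$ be the standard basis, let $e_{n+1}=0$, and let $v_k=\sum_{i\le k}\omega^{k-i}e_i$. A telescoping sum gives
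$$
S(\omega)=\sum_{k=1}^n(\varrho_k-\omega^2\varrho_{k+1})v_kv_k^T .
$$
In particular, $S(1)$ is positive definite. The basis dual to $(v_k)$ is $(e_k-\omega e_{k+1})$. Hence, as $\omega\to\infty$,
$$
S^{-1}(\omega)=\sum_{k=1}^n\frac{(e_k-\omega e_{k+1})(e_k-\omega e_{k+1})^T}{\varrho_k-\omega^2\varrho_{k+1}}\longrightarrow-\sum_{k=2}^{n-1}\frac{e_ke_k^T}{\varrho_k},
$$
while $S(1/\omega)\to\operatorname{diag}(\varrho_k)$.

It follows that $S^{-1}(\omega)\Xi(\omega)$ converges. The first and last rows of the limit are $e_1^T$ and $e_n^T$. For $1<k<n$, its $k$-th row is $2/\varrho_k$ times the $k$-th row of $S(1)$. Its determinant equals one if $n=2$, and is otherwise a positive multiple of a principal minor of $S(1)$. In both cases it is nonzero. ∎

### 6.2 An Explicit Controller with $\ell=2$

Let $G=1/(p+1)^3$, $P=(p+1)^3(p+2)$ and $\pi=p^2+3(p+1)^3$. In companion coordinates, $f=[3,-5,7,-8]^T$ and $H=B/P$, where
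$$
B(p)=8p^3+34p^2+39p+14,\qquad 
\operatorname{Re}H(i\omega)=\frac{6\omega^6+69\omega^4+79\omega^2+28}{|P(i\omega)|^2}.
$$
Thus (5) holds. For constant $q_d$ and known parameters, the controller can be written as
$$
\begin{cases}
s=\dot q-\xi_1\\
\dot\xi_1=2\xi_2+M(q)s-3s\\
\dot\xi_2=M(q)s+7s\\
\tau=M(q)\dot\xi_1+C(q,\dot q)\dot q+g(q)-\dot M(q)s-\Delta q-3\xi_1-6\xi_2-5M(q)s-8s .
\end{cases}
$$
Substitution into (2) gives, for every manipulator, the exact identities
$$
(D+1)^3\Delta q=\tau^\ast+\ddot s,\qquad P(D)[M(q)s]+B(D)s=D^3\tau^\ast .
$$
The first identity is the one in (1). The second is driven by $D^3\tau^\ast$ instead of $\tau^\ast$. By Theorems 2 and 3(ii), the remainder has order exactly five.

For the target $(p+3)/P(p)$, the same companion matrix with $f=[27,-73,179,-409]^T/8$ gives
$$
H=\frac{409p^3+1154p^2+1107p+358}{8P},\qquad
\operatorname{Re}H(i\omega)=\frac{891\omega^6+2346\omega^4+2219\omega^2+716}{8|P(i\omega)|^2},
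$$
and hence a remainder of order at least six.

Consequently, for the two-link arm simulated in [17], four controller states give order six. The closed loop (1) needs at least twelve reference states for this order. No admissible controller with four states exceeds it, and none with three states reaches it, for any target with invertible static gain.

## 7 Conclusion

We have determined how far the remainder order of differential-cascaded control can be raised without enlarging the reference dynamics. For regulation in the sense of certainty equivalence and $\ell\ge2$, a controller with $n\ell$ states attains order $2\ell+1$ for the original linear dynamics and order $2\ell+2$ for arbitrarily close ones. Among admissible controllers, the first order is optimal for every manipulator, and the second is optimal for analytic inertia matrices satisfying (23).

Three questions remain open here. For a freely chosen target under the hypotheses of Theorem 4(b), our bounds can differ by one when $\nu>2n$ is not a multiple of $n$. If (23) fails, we do not claim that Theorem 3(i) is sharp. Finally, as in [17], the upper bound on the remainder does not cover the parameter error that arises when adaptation runs under a nonzero reference torque.
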